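# Temporally Strategyproof Combinatorial Auctions with Random Arrivals and Large Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple-choice secretary algorithm yields an online auction for $k$ identical items which loses an $O(\sqrt{1/k})$ fraction of the optimal welfare, and in which no bidder gains by misreporting her value, arrival time or departure time. We keep that model: a known number of bidders, random arrival order, no prior, no claims of early arrival, and delivery at departure. We allow $m$ different goods with $k$ units each, and arbitrary valuations for bundles containing at most one unit of each good. We present a randomized mechanism with competitive ratio $1-O(\sqrt{\log(2m)/k})$ which is strategyproof in valuation, arrival and departure for every outcome of its coins. Up to a constant factor, its loss matches the known lower bound for online algorithms that ignore incentives. To our knowledge, no earlier mechanism with these incentive properties had a ratio tending to 1 for several goods. As an application we obtain ratio $1-O(\sqrt{\log n/k})$, with the same incentives, for the $k$-fold union of any known matroid on $n$ bidders.

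## 1 Introduction

A seller plays the following game against an adversary. The seller owns $k_g$ units of each good $g=1,\dots,m$. A *bundle* is an element of a finite set $X\subseteq[0,1]^m$ containing $0$; the case $X=\{0,1\}^m$ is a combinatorial auction. The adversary chooses $n$ valuations $v_i:X\to\mathbb R_{\ge0}$ with $v_i(0)=0$, and $n$ *slots* with arrival times $a_1<\dots<a_n$. It also chooses the time $d_{it}\ge a_t$ at which bidder $i$ will leave if she occupies slot $t$, so patience may depend on both valuation and arrival time. The bidders are then placed in the slots uniformly at random. Of the adversary's choices, the seller knows only $n$.

Each bidder announces herself at a time of her choosing, no earlier than her true arrival, and states a valuation and a departure time. At the stated departure time she receives a bundle and pays for it. A bundle delivered after her true departure is worthless. We call a mechanism *temporally strategyproof* if, for every outcome of its coins and all announcements of the others, an immediate and truthful announcement maximizes each bidder's value minus payment. Its *competitive ratio* compares its expected welfare with OPT, the value of the best fractional offline allocation.

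Hajiaghayi, Kleinberg and Parkes [14] introduced this game for identical items. Kleinberg [18] achieved ratio $1-O(\sqrt{1/k})$, and stated that no online algorithm has a loss of smaller order. For one good, then, strategic timing does not change the order of the loss. Is this a peculiarity of bidders whose valuation is a single number, or does it hold for general auctions? We show that it holds in general. Whenever
$$\sum_g e^{-\epsilon^2k_g}\le \tfrac12, \tag{1.1}$$
there is a temporally strategyproof mechanism with ratio $1-O(\epsilon)$ (Theorem 3.1). With $k$ units of each good, this is $1-O(\sqrt{\log(2m)/k})$. No bound on the values is needed. Agrawal, Wang and Ye [2, Theorem 2] proved that no algorithm for random-order packing programs with $m$ constraints of capacity $k$ has a ratio better than $1-\Omega(\sqrt{\log m/k})$. Theirs is the case of our game in which every bidder is honest, wants one bundle, and leaves at once. So for equal supplies our loss is optimal up to a constant factor.

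The difficulty comes from learning. Learning prices once and then freezing them disposes of the timing incentives, but the known analyses of this approach lose the cube root of $1/k$ [2]. If prices are revised, a bidder must be given the best offer available during her stay, or else she would delay her announcement. With one good the better of two prices is the same for everybody. With several goods, the better of two optimal price vectors can be far from feasible. Take three goods with $k$ units each, $k$ bidders with value 2 for $\{1,2\}$, and $k$ bidders with value 2 for $\{1,3\}$. Each of the price vectors $(1,0,2)$ and $(1,2,0)$ produces an optimal allocation. Bidders who see both demand $2k$ units of the first good.

Our algorithm lets this imbalance arise among the early bidders, and chooses the final prices so that the later bidders cancel it. This is circular, because patient early bidders also respond to the final prices. We therefore learn those prices from sample bidders who hold simulated earlier offers. The main step (Lemma 2.3) shows that the cancellation is nearly free: up to sampling error, the loss caused by old offers is at most a small fraction of the duality gap of the new prices, and the same gap enters the welfare bound with a positive sign.

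Without strategic timing, random-order allocation has a long history, beginning with the use of sampled dual prices [2, 7]. Kesselheim, Radke, Tönnis and Vöcking [17] obtained ratio $1-O(\sqrt{\log(2m)/k})$ with a mechanism that is truthful about valuations, for bidders who cannot alter their place in the order. Without incentives they replace $m$ by the largest bundle size. Prices based on exponential weights were developed in [1, 13], and prices learned from samples supplied in advance were studied in [9, 10]. Another line of work treats strategic timing when the seller has a prior [20, 21]. A third asks that all arrival positions have the same ex ante chance of selection [4, 6], which does not give a dominant strategy to a bidder who knows her valuation.

Several of our ingredients are borrowed. Geometric phases come from [2, 18], and exponential-weight prices with a scale estimated from a sample from [1, 13]. We use the multi-scale weights of [3], and drawing a random iterate is online-to-batch conversion [5]. Pricing one random group from the bids of another goes back to [11]. Letting a bidder exercise her best offer at departure appears in [14, 16]. What is new is the cancellation step and its analysis, together with a rationing rule that keeps both feasibility and incentives exact.

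## 2 Algorithm

This section describes a pricing algorithm which may oversell slightly. Section 3 turns it into a feasible mechanism.

Throughout, $O(\cdot)$ hides absolute constants. We assume that $\epsilon$ is below a suitable absolute constant, since otherwise there is nothing to prove. A good with $k_g\ge n$ cannot run out, so we give it away and omit its coordinate from all vectors. We may assume that some good remains. Let $k=\min_g k_g$, and rescale each good so that its supply is $k$. A bundle now contains at most $\sigma_g=k/k_g$ of good $g$. Put $\beta=k/n$ and $L=\epsilon^2k$. Then $\beta\le\sigma_g\le1$, and (1.1) gives $L\ge\ln2$ and
$$\sum_g e^{-\theta L/\sigma_g}\le2^{-\theta}\qquad\text{for all }\theta\ge1. \tag{2.1}$$

For a vector $z$ write $\langle z\rangle=\max(0,\max_g z_g)$. This function is monotone and subadditive, and $p\cdot z\le\|p\|_1\langle z\rangle$ for $p\ge0$. Subtracting a number from a vector means subtracting it from every coordinate. For prices $p$, let $u_i(p)=\max_x(v_i(x)-p\cdot x)$. The *demand* $x_i(p)$ is a maximizer, chosen by a fixed rule that prefers the empty bundle. Let $W(S,c)$ be the largest expected welfare obtainable by giving each bidder in $S$ a lottery over bundles, using at most $c$ of each good in expectation. Thus $\mathrm{OPT}=W([n],k)$.

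**Markets and phases.** Split the bidders at random into groups $A,B,C$ of size $N=\lfloor n/3\rfloor$. The at most two remaining bidders get nothing. Each group buys in its own market, stocked with $K=k/3$ of every good. We describe the market of $A$, whose members we call *customers*. The other two markets are obtained by rotating the roles of the groups.

Let $\lambda=1/32$, and let $J$ be the largest integer with $\lambda^J\ge\epsilon$. Put
$$r_j=\lceil\lambda^jN\rceil,\qquad \eta_j=\epsilon\lambda^{-j/2}.$$
For $1\le j\le J$, let $\tau_j$ be the time of the $r_j$-th arrival from $B$, and let $\tau_0=\infty$. *Phase $j$* is the interval $[\tau_j,\tau_{j-1})$, so the phases count down from $J$ to 1. Let $A^-$ and $C^-$ be the members of $A$ and $C$ who arrive by time $\tau_1$, and let $A^+=A\setminus A^-$.

Let $S$ consist of the first $r=r_{J+1}$ arrivals from $B$. The scale of all prices is
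$$Z=\frac{4\,W(S,2\beta r)}{\beta r}.$$

**Price lists.** At time $\tau_j$ we compute *list $j$* from a sequence of $T$ bidders, called its *trainers*. The $s$-th trainer has a *response* $f_s(p)$ to each price vector $p$, specified below. With $\eta=\eta_j$, the list $p_1,\dots,p_T$ is defined by
$$G_s=\sum_{t\le s}\bigl(f_t(p_t)-\beta\bigr),\qquad w_{s,g}=\exp\Bigl(\frac{\eta\,(G_{s-1,g}-\Lambda_s)}{\sigma_g}\Bigr),\qquad p_{s,g}=Zw_{s,g}.$$
Here we include a dummy good $0$, with $\sigma_0=1$ and $G_{s,0}=0$, and $\Lambda_s$ is the number for which the weights $w_{s,g}$, the dummy included, sum to 1. If there are no trainers, the list consists of $p_1$ alone.

Every bidder $i$ has independent uniform coins $\xi_{i1},\dots,\xi_{iJ}\in(0,1]$. The coin $\xi_{ij}$ selects a uniformly random entry of list $j$, which we call $q_{ij}$. We write $x_{ij}=x_i(q_{ij})$.

For $j\ge2$, the trainers are arrivals number $r_{j+1}+1,\dots,r_j$ from $B$, and a trainer's response is her demand.

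For $j=1$, the trainers are the members of $C^-$, taken according to a uniformly random ordering of the bidders drawn in advance. For $i\in A^-\cup C^-$, let $I_i$ be the set of phases that her stay meets, with the convention that $I_i=\{J\}$ if she leaves before $\tau_J$. Imagine offering her the prices $q_{ij}$ for each $j\in I_i\setminus\{1\}$, and also the prices $p$ if $1\in I_i$. Let $y_i(p)$ be her demand at the offer that gives her the highest utility, with ties going to the earliest offer. The response of trainer $i$ is
$$\lambda\,y_i(p)+(1-\lambda)\,x_i(p).$$
She thus represents both an early customer, who holds old offers, and the late customers, who hold none.

**Offers.** Customer $i$ is offered the prices $q_{ij}$ at the first moment of phase $j$ at which she is present, if there is one. She keeps her demand at the best offer she receives, with ties again going to the earliest. Her *claim* at time $t$ is the coordinatewise maximum of her demands at all offers made to her up to and including time $t$, or zero if there are none.

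Let $V$ be the total value of the bundles kept by the customers, let $Y$ be the sum of those bundles, and let $\Delta=\langle Y-K\rangle$. Let $Q$ be the sum of the claims at time $\tau_1$.

**THEOREM 2.1.** *With truthful bidders in the game of Section 1, and under assumption (1.1),*

*(a) $\mathbf E\min(V,\mathrm{OPT})\ge(1-O(\epsilon))\,\mathrm{OPT}/3$;*

*(b) $\mathbf E\min(\Delta,k)=O(\epsilon k)$;*

*(c) $\Pr(\langle Q\rangle>K/2)=O(\epsilon)$.*

We use two probabilistic facts. First, if $U$ is a sum of $[0,1]$-valued variables which are independent or are sampled without replacement, then
$$\mathbf Ee^{tU}\le\exp\bigl((e^t-1)\mathbf EU\bigr)\quad\text{for all real }t. \tag{2.2}$$
The case without replacement is due to Hoeffding [15, Theorem 4], and the usual Chernoff bounds follow. Second, for any random vector $z$,
$$\mathbf Ee^{z_g/\sigma_g}\le1\text{ for all }g\quad\Longrightarrow\quad\mathbf E\langle z\rangle\le2L, \tag{2.3}$$
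because (2.1) and Markov's inequality give $\Pr(\langle z\rangle>\theta L)\le2^{-\theta}$ for $\theta\ge1$.

The first lemma will transfer estimates from trainers to customers.

**LEMMA 2.2.** *Put a finite population in uniformly random order $\omega_1,\dots,\omega_T,\omega'_1,\dots,\omega'_H$. For $s\le T$, let $h_s$ be a real- or vector-valued function on the population, determined by $\omega_1,\dots,\omega_{s-1}$. Draw $s_1,\dots,s_H$ independently and uniformly from $[T]$, and put*
$$\hat h=\frac1T\sum_sh_s(\omega_s),\qquad\check h=\frac1H\sum_ih_{s_i}(\omega_i').$$
*Then $\mathbf E\hat h=\mathbf E\check h$. If coordinate $g$ of every $h_s$ lies in $[0,\sigma_g]$, then for an absolute constant $c$ and all $0<\eta\le1$,*
$$\mathbf E\bigl\langle\check h-(1+c\eta)\hat h\bigr\rangle\le\frac{cL}{\eta\min(T,H)}.$$

*Proof.* Let $\mu_s$ be the mean of $h_s$ over the population with $\omega_1,\dots,\omega_{s-1}$ removed, and let $\mu=\frac1T\sum_s\mu_s$. Given those $s-1$ elements, both $h_s(\omega_s)$ and $h_s(\omega'_i)$ have mean $\mu_s$. This proves the first assertion.

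For the second, put $a=1-e^{-\eta}$, $b'=e^\eta-1$ and $b=e^{b'}-1$. In the next two displays, fix a coordinate $g$ and divide it by $\sigma_g$. Applying (2.2) to one step at a time gives
$$\mathbf E\exp\bigl(T(a\mu-\eta\hat h)\bigr)\le1.$$
Let $\tilde h_s=\frac1H\sum_ih_s(\omega'_i)$. Average over the indices $s_i$, then use convexity, and then apply (2.2) conditionally on $\omega_1,\dots,\omega_{s-1}$:
$$\mathbf E e^{H(\eta\check h-b\mu)}\le\mathbf E\exp\Bigl(\frac1T\sum_sH(b'\tilde h_s-b\mu_s)\Bigr)\le\frac1T\sum_s\mathbf Ee^{H(b'\tilde h_s-b\mu_s)}\le1.$$
By (2.3), $\mathbf E\langle\eta\check h-b\mu\rangle\le2L/H$ and $\mathbf E\langle a\mu-\eta\hat h\rangle\le2L/T$. Add $b/a$ times the second inequality to the first, divide by $\eta$, and note that $b/a=1+O(\eta)$. ∎

**Duality.** Fix an optimal fractional allocation, in which bidder $i$ has expected value $v_i^*$ and expected bundle $x_i^*$, and fix optimal dual prices $p^*$. Linear programming duality gives
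$$v_i^*=u_i(p^*)+p^*\cdot x_i^*,\qquad \mathrm{OPT}=\sum_iu_i(p^*)+k\|p^*\|_1,$$
and $\sum_ix^*_{ig}=k$ whenever $p^*_g>0$. Since $W(S,2\beta r)\le\sum_{i\in S}u_i(p^*)+2\beta r\|p^*\|_1$, we have
$$\mathbf EZ\le8\,\mathrm{OPT}/k. \tag{2.4}$$

**Conditioning.** We may regard the group labels, the coins and the random ordering as attached to the slots, with the bidders placed in the slots independently of them. Let $\mathcal H$ record which slots belong to $B$, which belong to $A\cup C$, the number $|A^-|$, and the bidders in $S$. Call $\mathcal H$ *good* if the following hold.

1. For every good, $\sum_{i\in S}x^*_{ig}\le2\beta r$. This sum is at least $\beta r/2$ if $p^*_g>0$.
2. Both $|A^-|$ and $|C^-|$ lie in $[\lambda N/2,2\lambda N]$. For each $1\le j\le J$, at most $4\lambda^jN$ slots of $A\cup C$ precede $\tau_j$.
3. Either $Z>0$, or at most $K/2$ bidders have a nonzero valuation.

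These conditions hold with probability $1-O(\epsilon)$. To see this, note that $\lambda\epsilon N\le r\le\epsilon N+1$, so $\beta r=\Omega(L/\epsilon)$. Condition 1 fails with probability at most $2\sum_ge^{-\beta r/(8\sigma_g)}$, which is $O(\epsilon)$ by (2.1). Condition 3 fails only if $S$ misses a fixed set of more than $K/2$ bidders, which has probability at most $e^{-\beta r/6}=O(\epsilon)$.

For condition 2, the number of slots of $A$ before $\tau_j$ is negative hypergeometric, with mean $Nr_j/(N+1)$ and variance at most $2r_j$. The same is true for $C$. By Chebyshev's inequality, each count leaves $[\lambda^jN/2,2\lambda^jN]$ with probability $O(1/(\lambda^jN))$. These probabilities sum to $O(1/(\epsilon N))=O(\epsilon)$, because $N\ge n/4\ge k/4$. The same moments show that
$$\gamma=\Bigl|\frac{|A^-|}{\lambda N}-1\Bigr|\quad\text{satisfies}\quad\mathbf E\gamma=O(N^{-1/2})=O(\epsilon). \tag{2.5}$$

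Now fix a good $\mathcal H$, and write $\mathbf E'$ and $\Pr'$ for conditional expectation and probability. Let $\bar v$, $\bar u$ and $\bar x$ be the averages of $v_i^*$, $u_i(p^*)$ and $x_i^*$ over the bidders outside $S$. By condition 1, $W(S,2\beta r)\ge\sum_{i\in S}v_i^*\ge\|p^*\|_1\beta r/2$. Moreover $\bar x_g\le k/(n-r)$ for every good, and $\bar x_g\ge(k-2\beta r)/n$ if $p^*_g>0$. Hence
$$\|p^*\|_1\le Z/2,\qquad\langle\bar x-\beta\rangle=O(\epsilon\beta),\qquad\bar u+\beta\|p^*\|_1\le\bar v+O(\epsilon\beta Z). \tag{2.6}$$
For $2\le j\le J+1$, let $A_j$ consist of the first $\lfloor4\lambda^{j-1}N\rfloor$ customers. By condition 2, it includes every customer who arrives before $\tau_{j-1}$.

Lemma 2.2 applies in two ways. In both, the $\omega_s$ are the trainers of a list $j$, the $\omega'_i$ are customers, and the indices $s_i$ come from the coins $\xi_{ij}$.

- **(T1)** The list is arbitrary, the customers are selected by their slots, and $h_s$ is a function of a bidder's valuation and of $p_s$. Condition on everything except the placement of these trainers and customers among their slots and the customers' coins. The placement is uniform, and $p_s$ depends only on the first $s-1$ trainers. This uses the assumption that a departure time depends only on the bidder and her slot.
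- **(T2)** The list is list 1, the customers are $A^-$, and $h_s$ may also depend on a bidder's stay and on her prices $q_{i2},\dots,q_{iJ}$. Condition on the placement of all bidders and on all coins $\xi_{ij}$ with $j\ge2$. The split of $A^-\cup C^-$ into customers and ordered trainers is still uniform.

List $j$ has at least $\lambda^jN/2$ trainers, and
$$\frac{L}{\eta_j\lambda^jN/2}\le8\eta_j\beta. \tag{2.7}$$
So in either case, with at least $\lambda^jN/2$ customers, the second part of the lemma gives
$$\mathbf E'\bigl\langle\check h-(1+c\eta_j)\hat h\bigr\rangle=O(\eta_j\beta). \tag{2.8}$$
In particular, for $0\le b\le2\beta$, a bound $\mathbf E'\langle\hat h-b\rangle=O(\eta_j\beta)$ implies the same bound for $\check h$.

For a given list, let $\hat f=\frac1T\sum_sf_s(p_s)$ be the average response, and let $\hat v$ be the average value of the responses. For list 1, the value of the response $\lambda y+(1-\lambda)x$ means $\lambda v_i(y)+(1-\lambda)v_i(x)$.

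**LEMMA 2.3.** *If $\mathcal H$ is good and $Z>0$, then every list $j$ satisfies*
$$\mathbf E'\langle\hat f-\beta\rangle=O(\eta_j\beta),\qquad|\mathbf E'\hat v-\bar v|=O(\eta_j\beta Z).$$

*Proof.* Write $\eta=\eta_j$, so that $\epsilon\le\eta\le\sqrt\epsilon\le1/2$. Let $R=\frac1T\sum_sp_s\cdot(f_s(p_s)-\beta)$. We prove three inequalities:
$$R\ge\tfrac23Z\langle\hat f-\beta\rangle-O(\eta\beta Z), \tag{2.9}$$
$$\mathbf E'\hat v\le\bar v+\tfrac12Z\,\mathbf E'\langle\hat f-\beta\rangle+O(\epsilon\beta Z), \tag{2.10}$$
$$\mathbf E'\hat v\ge\bar v+\mathbf E'R-O(\epsilon\beta Z). \tag{2.11}$$
Together they give $\frac16Z\,\mathbf E'\langle\hat f-\beta\rangle=O(\eta\beta Z)$, and both assertions follow.

For (2.9), use the potential
$$\Psi(G)=\min_\Lambda\Bigl\{\Lambda+\frac1\eta\sum_{g\ge0}\sigma_ge^{\eta(G_g-\Lambda)/\sigma_g}\Bigr\}.$$
At the minimum the exponentials sum to 1. Thus $\Psi(G)\ge\langle G\rangle$, and the minimizer for $G_{s-1}$ is $\Lambda_s$. Taking $\Lambda=L/\eta$ and using (2.1) gives $\Psi(0)\le(L+1)/\eta\le3L/\eta$.

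Let $z=f_s(p_s)-\beta$, so that $|z_g|\le\sigma_g$ and $|z_g|\le z_g+2\beta$. Bound $\Psi(G_s)$ by keeping $\Lambda=\Lambda_s$. Since $e^t-1\le t+t^2$ for $|t|\le1$,
$$\Psi(G_s)-\Psi(G_{s-1})\le\sum_{g\ge1}w_{s,g}\bigl(z_g+\eta|z_g|\bigr)\le(1+\eta)\frac{p_s\cdot z}Z+2\eta\beta.$$
Summing over $s$ yields $\langle\hat f-\beta\rangle\le(1+\eta)R/Z+2\eta\beta+3L/(\eta T)$. With (2.7), this proves (2.9).

For (2.10), every bundle satisfies $v_i(x)\le u_i(p^*)+p^*\cdot x$, and each trainer is uniformly distributed over the bidders outside $S$. So
$$\mathbf E'\hat v\le\bar u+\beta\|p^*\|_1+\|p^*\|_1\,\mathbf E'\langle\hat f-\beta\rangle,$$
and (2.6) applies.

For (2.11), define the *duality gap* of list $j$ as
$$\Gamma_j=\mathbf E'\Bigl[\frac1N\sum_{i\in A}\bigl(u_i(q_{ij})+\beta\|q_{ij}\|_1\bigr)\Bigr]-\bar v.$$
Let $\bar p_j$ be the average entry of list $j$, so that $\|\bar p_j\|_1\le Z$. Using $u_i(p)\ge v_i^*-p\cdot x_i^*$ and averaging over the coins $\xi_{ij}$,
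$$\Gamma_j\ge-\mathbf E'\Bigl[\bar p_j\cdot\Bigl(\frac1N\sum_{i\in A}x_i^*-\beta\Bigr)\Bigr]\ge-O(\epsilon\beta Z). \tag{2.12}$$
The last step uses (2.6) and the bound $\mathbf E'\langle\epsilon\sum_{i\in A}x_i^*-(e^\epsilon-1)N\bar x\rangle\le2L$, which follows from (2.2) and (2.3).

If $j\ge2$, then $\hat v-R$ is the trainers' average of $u_i(p_s)+\beta\|p_s\|_1$. By (T1) its expectation is $\bar v+\Gamma_j$. This proves (2.11), and hence the lemma, for $j\ge2$.

It remains to prove (2.11) for $j=1$. Let
$$\ell_i(x,p)=u_i(p)-v_i(x)+p\cdot x\ge0$$
be the utility lost by buying $x$ at prices $p$ instead of the demanded bundle. Now $\hat v-R$ is the trainers' average of $u_i(p_s)+\beta\|p_s\|_1-\lambda\ell_i(y_i(p_s),p_s)$. Write $y_i=y_i(q_{i1})$ for $i\in A^-$. Then (T1) and (T2) give
$$\mathbf E'[\hat v-R]=\bar v+\Gamma_1-\frac\lambda{|A^-|}\,\mathbf E'\sum_{i\in A^-}\ell_i(y_i,q_{i1}). \tag{2.13}$$
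Either $y_i=x_{i1}$, in which case its loss is zero, or $y_i=x_{ij}$ for some $j\ge2$ with $i\in A_j$. Losses are non-negative, so whatever the departure times are,
$$\sum_{i\in A^-}\ell_i(y_i,q_{i1})\le\sum_{j=2}^J\sum_{i\in A_j}\ell_i(x_{ij},q_{i1}).$$

Given the slots and all the lists, the customers are placed uniformly in the slots of $A$ and have independent coins. The average of $\ell_i(x_{ij},q_{i1})$ over $A_j$ therefore has the same expectation as its average over $A$. Averaging first over the coins $\xi_{i1}$, we find that this expectation is
$$\bar v+\Gamma_1-\mathbf E'\Bigl[\frac1N\sum_{i\in A}v_i(x_{ij})\Bigr]+\mathbf E'\Bigl[\bar p_1\cdot\Bigl(\frac1N\sum_{i\in A}x_{ij}-\beta\Bigr)\Bigr].$$
By (T1) and the lemma for list $j$, the first expectation here is at least $\bar v-O(\eta_j\beta Z)$. The second is at most $Z\,\mathbf E'\langle\frac1N\sum_{i\in A}x_{ij}-\beta\rangle=O(\eta_j\beta Z)$, however list 1 depends on list $j$. So the whole expression, which is non-negative, is at most $\Gamma_1+O(\eta_j\beta Z)$.

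Finally, $\lambda|A_j|/|A^-|\le8\lambda^{j-1}$, and $\kappa=\sum_{j=2}^J8\lambda^{j-1}\le8/31$. Substituting in (2.13),
$$\mathbf E'[\hat v-R]\ge\bar v+(1-\kappa)\Gamma_1-O\Bigl(\beta Z\sum_{j\ge2}\lambda^{j-1}\eta_j\Bigr).$$
The sum is $O(\epsilon)$. Since $\kappa<1$, inequality (2.12) now gives (2.11). ∎

*Proof of Theorem 2.1.* We first show that for every good $\mathcal H$,
$$\begin{gathered}\mathbf E'V\ge N\bar v-O(\epsilon+\gamma)\,\mathrm{OPT}-O(\epsilon kZ),\\ \mathbf E'\Delta=O(\epsilon+\gamma)\,k,\qquad{\Pr}'(\langle Q\rangle>K/2)=O(\epsilon).\end{gathered} \tag{2.14}$$
Note that $\gamma\le1$, that $N\bar v\le\mathrm{OPT}$, and that $|A_{J+1}|=O(\epsilon N)$.

If $Z=0$, all prices are zero and at most $K/2$ bidders demand anything. Then $\Delta=0$ and $\langle Q\rangle\le K/2$. Every customer outside $A_{J+1}$ gets a favorite bundle, worth at least $v_i^*$, so (2.14) holds. Assume from now on that $Z>0$.

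Let $\check y$ be the average of $y_i$ over $A^-$, let $\check x$ be the average of $x_{i1}$ over $A^+$, and put $\check f=\lambda\check y+(1-\lambda)\check x$. Apply (2.8) to $\check y$ by (T2) and to $\check x$ by (T1), and take the convex combination. Lemma 2.3 then gives $\mathbf E'\langle\check f-\beta\rangle=O(\epsilon\beta)$. The sizes of $A^-$ and $A^+$ are within factors $1\pm\gamma$ of $\lambda N$ and $(1-\lambda)N$, so $Y\le(1+\gamma)N\check f$. As $N\beta\le K$, we get $\Delta\le\gamma K+2N\langle\check f-\beta\rangle$. This proves the bound on $\Delta$.

The same two transfers, applied to values, give
$$\mathbf E'\Bigl[\sum_{i\in A^-}v_i(y_i)+\sum_{i\in A^+}v_i(x_{i1})\Bigr]\ge(1-\gamma)N\bar v-O(\epsilon kZ).$$
The bracket exceeds $V$ only through customers who leave before $\tau_J$. They lie in $A_{J+1}$ and have $y_i=x_{iJ}$. By (T1) and Lemma 2.3, their expected contribution is at most $|A_{J+1}|(\bar v+O(\beta Z))$. This proves the bound on $V$.

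The claims satisfy
$$Q\le\sum_{j=2}^J\sum_{i\in A_j}x_{ij}+\sum_{i\in A^-}x_{i1}.$$
For $j\ge2$, (T1) and Lemma 2.3 give $\mathbf E'\langle\sum_{i\in A_j}x_{ij}-|A_j|\beta\rangle=O(\lambda^{j/2}\epsilon k)$. The demand of a trainer of list 1 is at most twice her response, so in the same way $\mathbf E'\langle\sum_{i\in A^-}x_{i1}-2|A^-|\beta\rangle=O(\epsilon k)$. The subtracted terms total at most $(4/31+1/8)K<K/3$. Hence $\mathbf E'\langle Q-K/3\rangle=O(\epsilon k)$, and Markov's inequality completes (2.14).

Now remove the conditioning. Parts (b) and (c) follow from (2.5) and the fact that $\mathcal H$ is good with probability $1-O(\epsilon)$. For (a), duality gives
$$V\le\sum_{i\in A}u_i(p^*)+p^*\cdot Y\le(1+\Delta/k)\,\mathrm{OPT},$$
so $\min(V,\mathrm{OPT})\ge V-(\Delta/k)\,\mathrm{OPT}$. Thus the first bound of (2.14) also holds for $\min(V,\mathrm{OPT})$. We have $\mathbf E[N\bar v]=(N/n)\,\mathrm{OPT}\ge(1-2/n)\,\mathrm{OPT}/3$, and bad outcomes of $\mathcal H$ contribute only $O(\epsilon)\,\mathrm{OPT}$ to this expectation. Part (a) follows from (2.4) and (2.5). ∎

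## 3 Strategyproof mechanism

The mechanism runs the three markets of Section 2 on the announcements, breaking ties in time by bidder index. We put $\tau_j=\infty$ if too few members of $B$ appear. Since the algorithm can oversell, some offers must be refused.

Checking the remaining stock would not be enough. A customer could influence what others hold, and thereby what is left when her own next offer comes. We therefore ration by claims, which are computed from all the algorithm's offers, whether honored or not.

- **(R1)** An offer made to customer $i$ at a time $t\le\tau_1$ is honored if the claims of the *other* customers at time $t$ total at most $K-1$ in every good.
- **(R2)** An offer made after $\tau_1$ is honored if the condition of (R1) holds for $i$ at time $\tau_1$, and the bundles now held by or already delivered to the other customers total at most $K-1$ in every good.

All other offers are refused. A customer holds her demand at the best honored offer so far. At her announced departure she receives that bundle and pays for it at that offer's prices. If no offer was honored, she receives nothing and pays nothing.

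**THEOREM 3.1.** *Suppose the supplies satisfy (1.1). In the game of Section 1, the mechanism is temporally strategyproof and never oversells. Payments are non-negative, and a truthful bidder always has non-negative utility. With truthful bidders, the expected welfare is at least $(1-O(\epsilon))\,\mathrm{OPT}$. In particular, with $k$ units of each of $m$ goods, the competitive ratio is $1-O(\sqrt{\log(2m)/k})$.*

*Proof.* Prices are non-negative and the empty bundle is always available, which gives the assertions about payments and utility.

*Feasibility.* Suppose the last offer honored under (R1) is made to $i$ at time $t$. Every bundle finally allocated under (R1) is bounded by its owner's claim at time $t$. The other customers thus use at most $K-1$ of each good, and $i$ uses at most 1. Each offer honored under (R2) preserves the bound $K$. So each market stays within its stock.

*Incentives.* Fix the coins and the announcements of everybody except $i$. Her outcome is decided in the market where she is a customer. In that market the phases and lists depend only on the other two groups. Consequently her prices $q_{ij}$, and the claims of all other customers, do not depend on her announcement.

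For $t\ge\tau_J$, let $q(t)$ be her price vector for the phase containing $t$. Call $t$ *open* if an offer made to her at time $t$ passes the relevant rule, where (R2) is evaluated on the run in which she has not appeared before $t$. Openness does not depend on her announcement. The open times form an initial segment of $[\tau_J,\infty)$, because claims only grow, (R2) includes the condition at $\tau_1$, and after $\tau_1$ the total allocation only grows.

Suppose she announces the stay $[a',d']$. She receives an offer at the first moment of each phase at which she is present, and it is honored exactly when that moment is open. For an offer after $\tau_1$ this holds because the moment is $a'$, and she has had no effect on this market before then. Her honored price vectors are therefore
$$\{\,q(t):t\in[a',d'],\ t\text{ open}\,\}.$$
This set does not depend on her announced valuation, and it can only grow when the interval grows.

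Let her true stay be $[a,d]$, so that $a'\ge a$. If $d'>d$, her utility is at most zero. Otherwise she buys some bundle at prices from a subset of the set obtained with $[a,d]$, or gets nothing. A truthful announcement gives her the best bundle at the best prices in the whole set, so it is optimal.

*Welfare.* Consider one market with truthful bidders. Condition on everything except the arrangement of the customers in $A^+$, each with her coins, among their slots. This fixes all demands as well as $V$, $Y$, $\Delta$ and $Q$, and the arrangement is uniform.

Suppose that $\langle Q\rangle\le K/2$. Then every offer up to time $\tau_1$ is honored, and the first condition of (R2) holds. Call a good *tight* if $Y_g>K-1$. The customers in $A^+$ demand at least $K/2-1\ge K/3$ of each tight good. If one of them is refused, then for some tight good she and all subsequent customers together demand less than $\Delta+1$.

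Put $\theta=\epsilon+6(\Delta+1)/K$, and suppose that $\theta<1$. The last $\lceil\theta|A^+|\rceil$ customers have expected demand at least $\theta K/3\ge2(\Delta+1)$ for each tight good. By a Chernoff bound and (2.1), they demand at least $\Delta+1$ of every tight good, except with probability
$$\sum_ge^{-\epsilon K/(24\sigma_g)}=O(\epsilon).$$
When they do, nobody before them is refused. So each customer is refused with probability at most $\theta+1/|A^+|+O(\epsilon)=O(\epsilon+\Delta/k)$. This bound is trivial if $\theta\ge1$.

Let $\pi$ be this bound capped at 1, and let $\pi=1$ when $\langle Q\rangle>K/2$. The conditional expected welfare is at least
$$(1-\pi)V\ge\min(V,\mathrm{OPT})-\pi\,\mathrm{OPT}.$$
Parts (b) and (c) of Theorem 2.1 give $\mathbf E\pi=O(\epsilon)$. By part (a), each market has expected welfare at least $(1-O(\epsilon))\,\mathrm{OPT}/3$. Summing over the three markets proves the bound. For equal supplies, take $\epsilon=\sqrt{\ln(2m)/k}$. ∎

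Each market solves one linear program, which for a combinatorial auction takes polynomially many demand queries [19]. Beyond that, it only evaluates demands, values and exponential weights.

Condition (1.1) permits exponentially many constraints, provided most of them have large capacity. This gives the following application. For one matroid, the ratio matches the one that Gujjar, Hua, Kleinberg and Qiu [12] obtained without strategic timing.

**COROLLARY 3.2.** *In the game of Section 1, suppose each bidder has a single private value for being served. Suppose that the served set must be a union of $k$ independent sets in each of $M$ loopless matroids on the bidders, all known to the seller. Then there is a temporally strategyproof mechanism, not necessarily computationally efficient, with competitive ratio $1-O(\sqrt{\log(3Mn)/k})$.*

*Proof.* By Edmonds' theorem [8], a set is a union of $k$ independent sets exactly when it meets every flat of rank $\rho$ in at most $k\rho$ elements. Create a good with supply $k\rho$ for each flat of rank $\rho\ge1$ in each matroid. Treat each bid as a value for the bundle of all flats containing the bidder, with value zero for every other bundle. A matroid has at most $n^\rho$ flats of rank $\rho$. With $\epsilon^2k=\ln(3Mn)$, the sum in (1.1) is at most $M\sum_{\rho\ge1}(3M)^{-\rho}\le1/2$, so Theorem 3.1 applies. ∎

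We do not know whether $m$ can be replaced by the largest bundle size, as it can without incentives [17]. Nor do we know whether the same ratio is attainable when a bidder's departure time may depend on the placement of the other bidders. Feasibility and strategyproofness hold in that case too, but our welfare analysis does not cover it.
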